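# NONEXPANSIVE MAPS IN A RENORMING OF $\ell_2$ WHOSE KRASNOSELSKII ITERATES CONVERGE STRONGLY FOR A PRESCRIBED $G_\delta$ SET OF PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chidume, Adamu and Okereke asserted that iteration parameters which stay away from $0$ and $1$ can be replaced by a constant without loss of convergence. We show that this fails for strong convergence of the Mann scheme, in a uniformly smooth and 2-uniformly convex renorming of $\ell_2$. In this space, every $G_\delta$ subset of $(0,1)$ is the exact set of constants for which the Krasnoselskii scheme of some firmly nonexpansive self-map of a bounded closed convex set converges strongly from every starting point. No other sets occur. For one such map, a two-valued Mann scheme converges strongly from every point, while all constants fail at one and the same point. The modulus of smoothness can be taken to be $O(t^2\omega(t))$ for any prescribed $\omega\ge1$ with $\omega(t)\to\infty$ as $t\to0$. This is optimal among 2-uniformly convex spaces.

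**Keywords.** Accretive map; Firmly nonexpansive map; Krasnoselskii iteration; Mann iteration; Modulus of smoothness.

**2020 Mathematics Subject Classification.** 47H09, 47J26, 47H06, 46B20.

## 1. Introduction

Let $E$ be a smooth real Banach space with dual $E^*$ and normalized duality map $J$, and let $C\subset E$ be nonempty, closed and convex. A map $T:C\to E$ is called

- *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$;
- *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle x-y,J(Tx-Ty)\rangle$ for all $x,y\in C$;
- *accretive* if $\langle Tx-Ty,J(x-y)\rangle\ge0$ for all $x,y\in C$.

We write $F(T)$ for the set of fixed points of $T$. Two standard methods for approximating fixed points of a nonexpansive map $T:C\to C$ are the scheme of Mann [14],
$$x_{n+1}=(1-\beta_n)x_n+\beta_nTx_n,\qquad x_0\in C,\quad\beta_n\in(0,1),\tag{1.1}$$
and the scheme of Krasnoselskii [12],
$$x_{n+1}=T_\lambda x_n,\qquad T_\lambda:=(1-\lambda)I+\lambda T,\quad\lambda\in(0,1).\tag{1.2}$$

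Reich [17] proved that (1.1) converges *weakly* if $E$ is uniformly convex with a Fréchet differentiable norm, $F(T)\ne\emptyset$ and $\sum\beta_n(1-\beta_n)=\infty$. For linear maps in Hilbert spaces, the same condition gives *strong* convergence (see Bartz, Bauschke and Gao [2]). For nonlinear maps, strong convergence can fail, as Genel and Lindenstrauss [7] showed. Related examples were given by Baillon [1], Güler [8], Hundal [9] and, recently, Bauschke and Tung [3]. All of them are in Hilbert spaces.

In 2018, Chidume, Adamu and Okereke [5] extended a subgradient extragradient algorithm of Kraikaew and Saejung [11] to *uniformly smooth and 2-uniformly convex* spaces. In doing so, they replaced a sequence of averaging parameters by a constant. To explain why nothing is lost, they stated the following principle for algorithms in general, without proof and with (1.1) and (1.2) as the model [5, Remark 3.1(3)]:

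> **(P)** If an algorithm converges with parameters $\beta_n$ that stay away from $0$ and $1$, then it also converges with a constant parameter.

The established way to transfer convergence between schemes is the theory of almost-orbits (see Miyadera and Kobayasi [15], Peypouquet and Sorin [16], and Contreras and Peypouquet [6]). For explicit schemes, it is applied there under summability assumptions such as $\sum\beta_n^2<\infty$, which exclude the parameters in (P). We know of no earlier example of a nonexpansive map for which (1.2) converges strongly from every point for one $\lambda\in(0,1)$ but not for another.

Motivated by (P), we study in this paper the set
$$\Lambda(T):=\{\lambda\in(0,1):\ \{T_\lambda^nx\}\text{ converges strongly for every }x\in C\}.$$
We construct a uniformly smooth and 2-uniformly convex space in which the sets $\Lambda(T)$ are *exactly the $G_\delta$ subsets of $(0,1)$* (Theorem 3.1). We deduce that both (P) and its converse fail for strong convergence of (1.1) and (1.2) (Theorem 3.2). The space can be chosen to miss 2-uniform smoothness by an arbitrarily slowly growing factor, and this factor cannot be removed (Proposition 3.1).

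The idea is the following. On a slowly rotating plane, (1.2) damps the iterates at a rate that depends on $\lambda$. We build a finite-dimensional map which creates an oscillation, measures its damping, and shortens the iterate by an amount of order $M\varepsilon^2$ if $\lambda$ lies in a given interval. Otherwise, the iterate loses at most $25\varepsilon^2$. A small perturbation of the Euclidean norm allows $M$ to be as large as we wish. We then chain infinitely many such maps.

## 2. Preliminaries

The modulus of smoothness of $E$ is
$$\rho_E(t)=\sup\left\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|\le t\right\}.$$
The space is uniformly smooth if $\rho_E(t)=o(t)$, and $p$-uniformly smooth if $\rho_E(t)=O(t^p)$, as $t\to0$. It is $q$-uniformly convex if its modulus of convexity is at least a positive multiple of $t^q$. For the duality between these notions, see [13, Section 1.e]. On an $\ell_2$-sum of smooth spaces, $J$ acts coordinatewise. We write $|\cdot|$ for Euclidean norms and $t_+=\max\{t,0\}$.

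**Lemma 2.1** (Xu [18]; see also [4])**.** *If $E$ is 2-uniformly convex, there is $c_1>0$ such that*
$$\|(1-\beta)x+\beta y\|^2\le(1-\beta)\|x\|^2+\beta\|y\|^2-c_1\beta(1-\beta)\|x-y\|^2$$
*for all $x,y\in E$ and $\beta\in[0,1]$. If $E$ is 2-uniformly smooth, then $J$ is Lipschitz.*

**Lemma 2.2** (Ishikawa [10])**.** *If $T$ is a nonexpansive self-map of a compact convex subset of a Banach space, then (1.2) converges strongly to a fixed point.*

The next two lemmas are standard.

**Lemma 2.3.** *Let $T:C\to C$ be nonexpansive and let $\{x_n\}$ satisfy (1.1) with $\sum\beta_n=\infty$. Then $\|x_n-q\|$ is nonincreasing for each $q\in F(T)$, and any strong limit of $\{x_n\}$ lies in $F(T)$. The sequence converges strongly if and only if $\inf_n\operatorname{dist}(x_n,F(T))=0$.*

*Proof.* The first assertion is immediate. It gives $\|x_m-x_n\|\le2\operatorname{dist}(x_n,F(T))$ for $m\ge n$. If $x_n\to x$ and $f(Tx-x)>0$ for some $f\in E^*$, then $f(x_n)\to\infty$, which is impossible. The remaining assertions follow. □

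**Lemma 2.4.** *Let $K\subset E$ be a closed convex cone. Let $A:K\to E$ be accretive, with $A0=0$, $\operatorname{Lip}(A)<1$ and $(I-A)(K)\subset K$. Then $T=(I+A)^{-1}$ is a firmly nonexpansive self-map of $K$ with $F(T)=A^{-1}0$. If $A'$ is another such map and $T'=(I+A')^{-1}$, then*
$$\|Tx-T'x\|\le\|(A-A')Tx\|,\qquad x\in K.$$

*Proof.* The point $Tx$ is the unique fixed point of the contraction $z\mapsto\frac12(x+z-Az)$ of $K$. Firm nonexpansiveness follows from accretivity. For $z=Tx$ and $z'=T'x$, pair the identity $z-z'+A'z-A'z'=(A'-A)z$ with $J(z-z')$. □

### 2.1. A family of norms on $\mathbb R^4$

Write points of $\mathbb R^4$ as $x=(a,v)$, where $v=(b,u)\in\mathbb R\times\mathbb R^2$. Subscripts $a$ and $v$ denote the corresponding components. Put $e=(1,0,0)$ and $Px=ae$. Functionals are identified with vectors through the Euclidean inner product.

**Definition 2.1.** Let $M\ge1$, $\varepsilon>0$ and $L=8M^4$. A smooth normed space $X=(\mathbb R^4,\|\cdot\|)$ is *$(M,\varepsilon)$-admissible* if its norm is invariant under rotations of $u$, satisfies $\frac12|x|\le\|x\|\le2|x|$, and has the following properties.

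- **N1:** $\|e\|=1$ and $Je=e$. In particular, $|a|\le\|x\|$ and $|(Jx)_a|\le\|x\|$.
- **N2:** For all $x$,
$$\langle v,(Jx)_v\rangle\ge|v|^2/L,\qquad|(Jx)_v|\le L|v|,\qquad|(Jx)_a-a|\le L\varepsilon|v|.$$
- **N3:** For $(\varepsilon_1,\varepsilon_2)$ equal to one of the pairs $(\varepsilon,M\varepsilon)$, $(M\varepsilon,\varepsilon)$, and for all $|u|\le1$,
$$\|(1,\varepsilon_1,\varepsilon_1u)\|\le1+12\varepsilon^2,\qquad\|(1,-\varepsilon_2,\varepsilon_2u)\|_*\le1+12\varepsilon^2.$$

**Lemma 2.5.** *Let $M\ge1$ and $0<\tau:=M\varepsilon\le\frac12$. There is an $(M,\varepsilon)$-admissible space $X(M,\varepsilon)$ whose dual is isometric to an $(M,\varepsilon)$-admissible space, such that $\|x\|^2-\frac12|x|^2$ is convex and*
$$|Jx-Jy|\le|x-y|+\min\{M^2|x-y|,\ 4\tau(|x|+|y|)\}.\tag{2.1}$$

*Proof.* Put $\delta=\varepsilon/M$ and $s_0(x)=\max\{|a|,\ |a-b|+|u|\}$. Define a norm $s$ through its dual norm,
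$$s^*(\xi)^2=(1-\delta)s_0^*(\xi)^2+\delta|\xi|^2.$$
Since $|a|\le s_0(x)\le2|x|$ and $s_0(e)=1$, duality gives
$$|a|\le s(x)\le2|x|,\qquad s(e)=1,\qquad\frac{s_0^2}{1+3\delta}\le s^2\le\frac{s_0^2}{1-\delta}.$$
The function $\frac12(s^*)^2$ is $\delta$-strongly convex. Hence $J_s:=\nabla(\frac12s^2)$ exists and is $\delta^{-1}$-Lipschitz for $|\cdot|$. Also, $|J_sx|\le2s(x)\le4|x|$. Define
$$\|x\|^2=(1-\tau)|x|^2+\tau s(x)^2,\qquad\text{so that}\quad J=(1-\tau)I+\tau J_s.$$
As $\tau/\delta=M^2$, we obtain (2.1). The convexity assertion, the rotation invariance, the comparison with $|\cdot|$ and N1 are clear.

To prove N2, let $j=(J_sx)_a$. Since $|a|,|j|\le s(x)$,
$$s(x)|a-j|\le s(x)^2-aj=\langle v,(J_sx)_v\rangle\le2|v|s(x).$$
Together with $J(Px)=Px$ and (2.1), this yields
$$\langle v,(Jx)_v\rangle\ge\tfrac12|v|^2,\qquad|(Jx)_v|\le2M^2|v|,\qquad|(Jx)_a-a|\le2M\varepsilon|v|.\tag{2.2}$$

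To prove N3, let $|p|\le1$ and note that $\tau\delta=\varepsilon^2$. Since $s_0(1,\varepsilon,\varepsilon p)=1$,
$$\|(1,\varepsilon,\varepsilon p)\|^2\le(1-\tau)(1+2\varepsilon^2)+\tau(1+2\delta)\le1+4\varepsilon^2.$$
Moreover, for every $x$,
$$|a-\tau b+\tau\langle p,u\rangle|^2\le(1-\tau)a^2+\tau s_0(x)^2\le\|x\|^2+3\varepsilon^2s(x)^2\le(1+24\varepsilon^2)\|x\|^2.$$
Thus N3 holds with $(\varepsilon_1,\varepsilon_2)=(\varepsilon,M\varepsilon)$.

The dual norm is smooth because $\|\cdot\|$ is strictly convex, and its duality map sends $\xi=Jx$ to $x$. By (2.2),
$$|v|\le2|\xi_v|,\qquad\langle v,\xi_v\rangle\ge|\xi_v|^2/(8M^4),\qquad|a-\xi_a|\le4M\varepsilon|\xi_v|.$$
So the dual norm satisfies N1 and N2. After the change of coordinates $b\mapsto-b$, it also satisfies N3, with $(\varepsilon_1,\varepsilon_2)=(M\varepsilon,\varepsilon)$. □

### 2.2. Chains of finite-dimensional maps

A *block* is a pair $(Y,K)$, where $Y$ is a finite-dimensional smooth normed space and $K\subset Y$ is a closed convex cone. For any cone $K$, we write $K^1=\{y\in K:\|y\|\le1\}$.

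**Definition 2.2.** A *link* from a block $(Y,K)$ to a block $(Y',K')$ consists of maps $A^\theta:K\times K'\to Y\oplus_2Y'$, for small $\theta>0$, and *transfer maps* $R_\lambda:K^1\to(K')^1$, for $\lambda\in(0,1)$, with the following properties.

- **L1:** $A^\theta$ is accretive, $I-2A^\theta$ maps $K\times K'$ into itself, and $\operatorname{Lip}(A^\theta)\to0$ as $\theta\to0$.
- **L2:** For $z=(y,y')$, we have $A^\theta z=0$ if $y=0$, and $\langle A^\theta z,Jz\rangle>0$ if $y\ne0$.
- **L3:** Let $T^\theta=(I+A^\theta)^{-1}$. For each $\delta>0$ and each sufficiently small $\theta$, there is $t$ such that
$$\|(T^\theta_\lambda)^k(y,0)-(0,R_\lambda y)\|\le\delta\qquad\text{whenever }y\in K^1,\ \lambda\in(0,1),\ \lambda k\ge t.$$

Since $T^\theta0=0$, transfer maps do not increase norms. The next lemma runs a sequence of links at rapidly decreasing speeds. The device of passing an orbit through successive coordinates in this way goes back to Baillon's example [1]; see also [8, 9].

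**Lemma 2.6.** *For each $n\ge0$, let a link from $(Y_n,K_n)$ to $(Y_{n+1},K_{n+1})$ be given, with transfer maps $R_{n,\lambda}$. In the $\ell_2$-sum of the spaces $Y_n$, put $K=\{x:x_n\in K_n\text{ for all }n\}$ and $C=K^1$. There are a firmly nonexpansive map $T:C\to C$ with $F(T)=\{0\}$ and positive integers $k_n(\lambda)$ such that, for all $\lambda\in(0,1)$,*
$$\|T_\lambda^{k_n(\lambda)}y-R_{n,\lambda}y\|\le2^{-n-3},\qquad y\in K_n^1,\ n\ge0,\tag{2.3}$$
$$\lim_{n\to\infty}\operatorname{dist}\big(T_\lambda^{k_n(\lambda)}x,\ K_{n+1}^1\big)=0,\qquad x\in C.\tag{2.4}$$

*Proof.* Put $\delta_n=2^{-n-4}$. We choose $\theta_n$ and $t_n>0$ recursively, and set $k_n(\lambda)=\lceil t_n/\lambda\rceil$. Let $A_n$ be the map of the $n$th link with parameter $\theta_n$, acting on coordinates $n$ and $n+1$. Take $\theta_n$ so small that L3 holds with $\delta=\delta_n$ and
$$\operatorname{Lip}(A_n)\le\delta_n/(1+t_0+\dots+t_{n-1}).\tag{2.5}$$
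Every finite or infinite sum $A$ of distinct maps $A_n$ satisfies the hypotheses of Lemma 2.4. Indeed, splitting the sum according to the parity of $n$ gives
$$z-Az=\tfrac12(z-2A_{\rm even}z)+\tfrac12(z-2A_{\rm odd}z)\in K.$$

Let $T^{(n)}=(I+A_0+\dots+A_n)^{-1}$. By L2, this map agrees on $K_n\times K_{n+1}$ with the resolvent of the $n$th link. It leaves invariant the compact convex set $C_n=\{x\in C:x_i=0\text{ for }i>n+1\}$. Again by L2, its fixed point set in $C_n$ is $K_{n+1}^1$. By Lemma 2.2 and Dini's theorem,
$$\operatorname{dist}\big((T_\lambda^{(n)})^kx,\ K_{n+1}^1\big)\to0\qquad(k\to\infty)$$
uniformly for $x\in C_n$ and $\lambda\in[\delta_n,1-\delta_n]$. Choose $t_n$ so large that this distance is at most $\delta_n$ for $k\ge t_n$, and that L3 holds with $t=t_n$.

Finally, let $T$ be the restriction of $(I+\sum_nA_n)^{-1}$ to $C$. By L2, $F(T)=\{0\}$, and hence $T(C)\subset C$. For $x\in C$ and $k=k_n(\lambda)$, Lemma 2.4 and (2.5) give
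$$\|T_\lambda^kx-(T_\lambda^{(n)})^kx\|\le k\lambda\sum_{i>n}\operatorname{Lip}(A_i)\le\delta_n.$$
This proves (2.3). It also shows that, for $\lambda\in[\delta_n,1-\delta_n]$, the distance in (2.4) is at most $\operatorname{dist}(x,C_n)+2\delta_n$, which tends to $0$. □

### 2.3. Two links that detect the parameter

A *test* is a triple $(S,U,\eta)$, where $S\subset U\subset(0,1)$ are a compact and an open interval with rational endpoints, and $\eta\in(0,\frac14]$ is rational.

**Lemma 2.7.** *For each test $(S,U,\eta)$ there are $M\ge1$ and $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and let $X$ be $(M,\varepsilon)$-admissible. Then there are a block $(X,K_X)$, a link from $(\mathbb R,\mathbb R_+)$ to $(X,K_X)$ with transfer maps $R'_\lambda$, a link from $(X,K_X)$ to $(\mathbb R,\mathbb R_+)$ with transfer maps $R''_\lambda$, and an integer $N\ge1$, such that $H_\lambda:=(R''_\lambda R'_\lambda)^N$ satisfies*
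$$H_\lambda(h)\le\eta\qquad\text{for }\lambda\in S,\ h\in[0,1],\tag{2.6}$$
$$H_\lambda(h)\ge h-\eta\qquad\text{for }\lambda\in(0,1)\setminus U,\ h\in[2\eta,1].\tag{2.7}$$

*Proof.* Write $U=(\lambda_1,\lambda_2)$, $h_0=\eta/2$ and $c_0=\frac12h_0\exp(-1)$. For $\sigma\ge0$, put
$$\varrho_\lambda(\sigma)=\exp(-(3-\lambda/2)\sigma),\qquad d(\sigma,\varrho)=\big(\min\{\varrho-\varrho_{\lambda_1}(\sigma),\ \varrho_{\lambda_2}(\sigma)-\varrho\}\big)_+.$$
Then $0\le d\le\frac12\exp(-2\sigma)$. The continuous function
$$g(\lambda)=\int_0^1(1-\sigma)\,d(\sigma,\varrho_\lambda(\sigma))\,d\sigma$$
is positive on $U$, and its integrand vanishes for $\lambda\notin U$. Fix $M\ge1$ with
$$Mc_0\min_Sg\ge100/\eta,\tag{2.8}$$
and put $\mu=L^{-3}$, where $L=8M^4$. Below, the constants $c$ and those in $O(\cdot)$ may depend on the test and on $M$, but not on $\varepsilon$, $\lambda$ or $X$. We always assume that $\varepsilon$ is sufficiently small.

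We divide the proof into five steps.

**Step 1. Definition of the links.** Let $K_X=\{x:|v|\le2\varepsilon_1a\}$ and $K=\mathbb R_+\times K_X\subset\mathbb R\oplus_2X$. For $z=(r,x)\in K\setminus\{0\}$, put $h=(r^2+a^2)^{1/2}$, so that $|z|\le2h$. In each of two cases we define an angle $\varphi\in[0,\pi/2]$, functions $w,\sigma$ of $\varphi$, a vector $W=W(\varphi,x)\in X$ and a linear map $B$.

*Case 1: the link from $\mathbb R$ to $X$.* Write $r=h\sin\varphi$ and $a=h\cos\varphi$. Fix $v_0=(1,u_0)$ with $|u_0|=1$, and let $e'=(1,\varepsilon_1v_0)/\|(1,\varepsilon_1v_0)\|$. Put
$$w=\varphi,\qquad\sigma=\varphi^2/\mu,\qquad W=\min\{a,h_0\}(e'-e),\qquad B=0.$$

*Case 2: the link from $X$ to $\mathbb R$.* Write $a=h\sin\varphi$ and $r=h\cos\varphi$. Put
$$w=1,\qquad\sigma=\frac1\mu\log\frac{\pi}{2\varphi},\qquad W=(f-a)e,\qquad B(r,a,b,u)=(0,0,0,u^\perp).$$
Here $u^\perp$ is $u$ rotated through a right angle, and
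$$f=\frac{a-\varepsilon_2(b-\Theta)_+}{1+12\varepsilon^2},\qquad\Theta=c_0\varepsilon_1\left[\exp(-2\sigma)-d\Big(\sigma,\frac{|u|}{c_0\varepsilon_1}\Big)\right].$$

In both cases, let $\chi=(1-\sigma)_+$; in Case 2 we set $\chi W=0$ at $\varphi=0$. Let $\mathbf m$ and $\mathbf n$ be the unit vectors of the $(r,a)$-plane in the directions of increasing $h$ and increasing $\varphi$. Define $D0=0$ and
$$Dz=\mu\varphi h\,\mathbf n+\mu\varepsilon^2\varphi^2z+w^2\big(0,\ 2(x-Px)-\chi W\big),\qquad A^\theta=\theta B+\theta^2D.\tag{2.9}$$
The component of $z$ in the block from which the link starts vanishes exactly when $\varphi=0$. In that event, $Dz=Bz=0$.

For fixed $\varphi$, the map $x\mapsto Px+W$ is a nonexpansive self-map of $K_X$. In Case 1, it is the composition of $x\mapsto a$ with the unit-speed path $a\mapsto\min\{a,h_0\}e'+(a-h_0)_+e$. In Case 2, we have $f\ge0$ because $\Theta\ge0$. Moreover, $\Theta$ is 1-Lipschitz in $u$. Hence, for $x,x'\in K_X$, there are $t\in[0,1]$ and $p\in\mathbb R^2$ with $|p|\le1$ such that
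$$(1+12\varepsilon^2)(f(x)-f(x'))=\langle x-x',\ (1-t)e+t(1,-\varepsilon_2,\varepsilon_2p)\rangle,$$
and N1 and N3 apply. By convexity, $x\mapsto Px+\chi W$ is also a nonexpansive self-map of $K_X$.

Next, let $V=\partial_\varphi[w^2(2(x-Px)-\chi W)]$, where the derivative is taken at fixed $x$. We claim that, almost everywhere,
$$-c\varepsilon^2a\le W_a\le0,\qquad|W_v|\le c\varepsilon a,\qquad|V_a|\le c\varepsilon^2\varphi h,\qquad|V_v|\le c\varepsilon wh.\tag{2.10}$$
The bounds on $W$ follow from N1, N3 and $(b-\Theta)_+\le2\varepsilon_1a$. In Case 1, the bounds on $V$ follow from $|(\varphi^2\chi)'|\le2\varphi$. In Case 2, $V_v=0$, and $V_a=0$ unless $\sigma\le1$. When $\sigma\le1$, we have $\varphi\ge1$, $|\chi'|\le c$ and $|\partial_\varphi\Theta|\le c\varepsilon_1$. Also, $W$ varies with $\varphi$ only where $b\ge\Theta\ge\frac12c_0\varepsilon_1\exp(-2)$, and this forces $a\ge c_0/30$. So $|\partial_\varphi W_a|\le c\varepsilon^2a$, which proves (2.10).

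**Step 2. $D$ is Lipschitz and accretive.** The map $D$ is continuous on $K$. It is locally Lipschitz in the interior of $K$, where $(\varphi,x)$ are smooth coordinates. At a point of differentiability, take a direction $\zeta=(\zeta_r,\xi)$ and write $(\zeta_r,\xi_a)=p\,\mathbf m+q\,\mathbf n$ with $p,q\in\mathbb R$. The derivatives of $h$ and $\varphi$ in this direction are $p$ and $q/h$, and $|p|\le\|\zeta\|$. Put
$$\alpha=|q|,\qquad\beta=w|\xi_v|,\qquad\gamma=\varepsilon\varphi\|\zeta\|.$$
We pair the derivative of each term of $D$ with $J\zeta=(\zeta_r,J\xi)$.

The derivative of $\varphi h\,\mathbf n$ is $q\,\mathbf n+\varphi(p\,\mathbf n-q\,\mathbf m)$. Its Euclidean product with $\zeta$ is $q^2$. In both cases, its $a$-component has modulus at most $w(2|q|+\varphi|p|)$. By the last inequality in N2, the first term of $D$ contributes at least
$$\mu(\alpha^2-2L\varepsilon\alpha\beta-L\beta\gamma).$$

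The derivative of $\varphi^2z$ is $\varphi^2\zeta+2\varphi qz/h$. So the second term contributes at least $\mu\gamma^2-c\varepsilon\alpha\gamma$.

For the third term, write
$$2(x-Px)-\chi W=(x-Px)+\big(x-(Px+\chi W)\big).$$
At fixed $\varphi$, the last summand is accretive by Step 1. Hence, by N2, the derivative in $x$ contributes at least $\beta^2/L=\mu L^2\beta^2$. By N1, N2 and (2.10), the contribution of the derivative in $\varphi$ has modulus at most
$$\frac\alpha h\big(|V_a|\,\|\xi\|+L|V_v|\,|\xi_v|\big)\le c\varepsilon\alpha(\beta+\gamma).$$

Adding these estimates, and using $L^2\beta^2-L\beta\gamma+\gamma^2\ge\frac12(\beta^2+\gamma^2)$, we obtain
$$\langle D'(z)\zeta,J\zeta\rangle\ge\frac\mu2(\alpha^2+\beta^2+\gamma^2)-c\varepsilon\alpha(\beta+\gamma)\ge\frac\mu4\varepsilon^2\varphi^2\|\zeta\|^2.$$
The same formulas show that $D'$ is bounded, so $D$ is Lipschitz on $K$. Now integrate along almost every segment in a given direction and pass to the limit by continuity. This shows that $D$ is accretive on $K$ and that
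$$\langle Dz,Jz\rangle\ge\frac\mu4\varepsilon^2\varphi^2\|z\|^2.$$
The maps $\exp(tB)$ are isometries, so $\langle B\zeta,J\zeta\rangle=0$ for all $\zeta$. Thus $A^\theta$ is accretive, $\operatorname{Lip}(A^\theta)\to0$, and L2 holds.

**Step 3. Invariance of the cone.** We show that $z-tDz\in K$ and $z-2A^\theta z\in K$ for all $z\in K$, if $t,\theta>0$ are small.

In Case 1, we have $\varphi a\le r$, so the $r$-component of $Dz$ is at most $r$. The $X$-component of $z-tDz$ is
$$(1-t\mu\varepsilon^2\varphi^2-2t\varphi^2)x+t\mu\varphi re+t\varphi^2\big(Px+(Px+\chi W)\big),$$
which lies in $K_X$. As $B=0$, both claims follow.

In Case 2, we have $\varphi r\le a$. The $r$-component of $Dz$ is at most $r$, its $a$-component is at most $a/2$, and its $v$-component is $(2+\mu\varepsilon^2\varphi^2)v$. This gives the first claim. Moreover, $z-2A^\theta z$ has nonnegative $r$-component and $a$-component at least $(1-\theta^2)a$. Its $v$-component has length at most
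$$\big((1-4\theta^2)^2+4\theta^2\big)^{1/2}|v|\le(1-\theta^2)|v|.$$
This gives the second claim, and L1 is proved.

**Step 4. The transfer maps.** Put $Q=-B^2$. This is $0$ in Case 1, and the projection onto the $u$-plane in Case 2. Consider the equation
$$\dot z=-Dz-(1-\lambda/2)Qz.\tag{2.11}$$
By Step 3 and Nagumo's invariance theorem, its solutions starting in $K$ exist for all $t\ge0$ and remain in $K$. Along a nonzero solution, (2.9) and (2.10) give
$$\dot h=-\mu\varepsilon^2\varphi^2h+w^2\chi W_a\frac ah,\qquad\dot\varphi=-\mu\varphi(1+O(\varepsilon^2)).\tag{2.12}$$
For the second formula, note that $|a\,\mathbf n_a|/h=\sin\varphi\cos\varphi\le\varphi$. Thus $h$ is nonincreasing and $\varphi$ decays exponentially. Also, $|\dot z|\le c\varphi h$. It follows that $z(t)$ converges to a point $z_\infty$ of the target block, uniformly in $\lambda$ and in $z(0)\in K^1$. For $z(0)$ in the starting block, we define the transfer map by $z(0)\mapsto z_\infty$.

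We verify L3 by the classical method of averaging. For $z\in K^1$, the identity $T^\theta z=z-A^\theta T^\theta z$ gives
$$T^\theta z=z-\theta Bz-\theta^2(Q+D)z+O(\theta^3).$$
Since $\exp(\lambda\theta B)=I+\lambda\theta B-\frac12\lambda^2\theta^2Q+O(\lambda\theta^3)$, we obtain
$$\exp(\lambda\theta B)T^\theta_\lambda z=z-\lambda\theta^2\big(Dz+(1-\lambda/2)Qz\big)+O(\lambda\theta^3).$$
The isometries $\exp(tB)$ preserve $K$, commute with $T^\theta$ and fix $z_\infty$. Therefore the points
$$\tilde z_k=\exp(k\lambda\theta B)(T^\theta_\lambda)^kz(0)$$
follow Euler's scheme for (2.11), with step $\lambda\theta^2$ and error $O(\lambda\theta^3)$ per step.

Given $\delta>0$, choose $t_*$ such that $\|z(t)-z_\infty\|\le\delta/2$ for $t\ge t_*$, and let $k=\lceil t_*/(\lambda\theta^2)\rceil$. By the discrete Gronwall inequality, $\|\tilde z_k-z(k\lambda\theta^2)\|\le\delta/2$ for small $\theta$, uniformly in $\lambda$ and $z(0)$. Hence
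$$\|(T^\theta_\lambda)^kz(0)-z_\infty\|\le\delta.$$
This persists for all larger $k$, because $z_\infty\in F(T^\theta)$. As $\delta$ is arbitrary, we also get $\|z_\infty\|\le\|z(0)\|$. So L3 holds.

**Step 5. The loss of length.** We follow a point $\bar h\in[\eta,1]$ through the two links. In each case, (2.12) gives $\int_0^\infty\mu\varphi^2\,dt\le2$.

In Case 1, we have $\dot\sigma=-2\varphi^2(1+O(\varepsilon^2))$, so $\int_0^\infty\varphi^2\chi\,dt\le\frac12$. Since $-W_a\le12\varepsilon^2$, the total decrease of $h$ is at most $8\varepsilon^2$. As long as $\sigma\ge1$, we have $v=0$. Afterwards $\varphi\le\sqrt\mu<1/20$, so $a\ge h_0$ and
$$\frac{dv}{d\sigma}=(1+O(\varepsilon^2))v-\big(\tfrac12+O(\varepsilon^2)\big)(1-\sigma)h_0\varepsilon_1v_0.$$
We integrate from $\sigma=1$ down to $\sigma=0$, using $\int_0^1(1-\sigma)\exp(-\sigma)\,d\sigma=\exp(-1)$. The result is
$$(R'_\lambda\bar h)_v=(c_0+O(\varepsilon^2))\varepsilon_1v_0.$$

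In Case 2, we start from $R'_\lambda\bar h$. Then $\sigma(0)=0$ and $\dot\sigma=1+O(\varepsilon^2)$. By (2.11), $b$ decays at the rate $2+O(\varepsilon^2)$ and $|u|$ decays at the rate $3-\lambda/2+O(\varepsilon^2)$. So, while $\sigma\le1$,
$$b=c_0\varepsilon_1\big(\exp(-2\sigma)+O(\varepsilon^2)\big),\qquad|u|=c_0\varepsilon_1\big(\varrho_\lambda(\sigma)+O(\varepsilon^2)\big).$$
Since $\varepsilon_1\varepsilon_2=M\varepsilon^2$, it follows that
$$-W_a=12\varepsilon^2a+Mc_0\varepsilon^2d(\sigma,\varrho_\lambda(\sigma))+O(\varepsilon^4).$$
In this range, $a/h=\sin\varphi\ge\frac34$. We insert these facts in (2.12). If $\lambda\notin U$, the total decrease of $h$ in Case 2 is at most $8\varepsilon^2+O(\varepsilon^4)$. If $\lambda\in S$, it is at least $\frac34Mc_0g(\lambda)\varepsilon^2-O(\varepsilon^4)$. By (2.8), for all $\bar h\in[\eta,1]$,
$$R''_\lambda R'_\lambda\bar h\ge\bar h-25\varepsilon^2\quad(\lambda\notin U),\qquad R''_\lambda R'_\lambda\bar h\le\bar h-50\varepsilon^2/\eta\quad(\lambda\in S).$$

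Take $N=\lceil\eta/(50\varepsilon^2)\rceil$. Then $50N\varepsilon^2/\eta\ge1$ and $25N\varepsilon^2\le\eta$. Since transfer maps do not increase norms, (2.6) and (2.7) follow. □

## 3. Main Results

### 3.1. The set of constants that give strong convergence

**Theorem 3.1.** *Let $\omega:(0,1]\to[1,\infty)$ satisfy $\omega(t)\to\infty$ as $t\to0$. There is a uniformly smooth and 2-uniformly convex real Banach space $E$, isomorphic to $\ell_2$ and with $\rho_E(t)=O(t^2\omega(t))$, such that the following are equivalent for every $G\subset(0,1)$.*

(a) *$G$ is a $G_\delta$ set.*

(b) *$G=\Lambda(T)$ for a nonexpansive self-map $T$ of a nonempty closed convex subset of $E$.*

(c) *$G=\Lambda(T)$ for a firmly nonexpansive self-map $T$ of a bounded closed convex set $C\subset E$, with $F(T)=\{0\}$.*

*Given a nonempty open set $G_1$ with $G\subset G_1\subset(0,1)$, one can arrange in (c) that a single point $\bar x\in C$ satisfies*
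$$\|T_\lambda^n\bar x\|\ge\tfrac14\qquad\text{for all }n\ge0\text{ and all }\lambda\in(0,1)\setminus G_1.\tag{3.1}$$
*The equivalence and (3.1) also hold in $E^*$, which is uniformly convex and 2-uniformly smooth.*

*Proof.* The proof has four steps.

**Step 1. The space.** Replacing $\omega(t)$ by $\min\{\omega(t),t^{-1/2}\}$, we may assume that $t\omega(t)\to0$. For each of the countably many tests, take $M$ and $\varepsilon_0$ from Lemma 2.7. Choose $\varepsilon\le\varepsilon_0$ so small that $M\varepsilon\le\frac12$ and
$$\omega(t)\ge M^2\qquad\text{for }0<t\le M\varepsilon.$$
Let $E$ be the $\ell_2$-sum of a countable family that contains infinitely many copies of $\mathbb R$ and of each of these spaces $X(M,\varepsilon)$, and no other spaces.

On $E$, we have $\frac12|x|\le\|x\|\le2|x|$, and $\|x\|^2-\frac12|x|^2$ is convex. So $E$ is isomorphic to $\ell_2$ and is 2-uniformly convex.

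Let $\|x\|=1$ and $\|y\|\le t\le1$. Apply (2.1) in each four-dimensional summand, using the first entry of the minimum when $M\varepsilon\ge t$ and the second when $M\varepsilon<t$. This gives
$$|J(x+y)-Jx|\le(1+\omega(t))|y|+4t(|x+y|+|x|)=O(t\omega(t)).$$
Furthermore,
$$\frac{\|x+y\|+\|x-y\|}2-1\le\frac{\|x+y\|^2+\|x-y\|^2-2}4=\frac12\int_0^1\langle y,J(x+sy)-J(x-sy)\rangle\,ds.$$
Hence $\rho_E(t)=O(t^2\omega(t))$. In particular, $E$ is uniformly smooth.

By Lemma 2.5, $E^*$ is isometric to an $\ell_2$-sum of lines and admissible spaces with the same parameters. The rest of the proof uses only this structure, so it applies to $E^*$ as well.

**Step 2. (b) implies (a).** If $F(T)=\emptyset$, then $\Lambda(T)=\emptyset$. Otherwise, let $\{z_i\}$ be dense in the domain of $T$. By Lemma 2.3 and nonexpansiveness,
$$\Lambda(T)=\bigcap_{i,m\ge1}\ \bigcup_{n\ge0}\{\lambda:\operatorname{dist}(T_\lambda^nz_i,F(T))<1/m\}.$$
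This is a $G_\delta$ set. Clearly (c) implies (b), so it remains to prove that (a) implies (c).

**Step 3. The map.** Write $G=\bigcap_{i\ge1}G_i$ with open sets $G_1\supset G_2\supset\cdots$. In each component of each $G_i$, choose an increasing sequence of rationals $(q_l)_{l\in\mathbb Z}$ that tends to the two endpoints, and form the pairs
$$S=[q_l,q_{l+1}],\qquad U=(q_{l-1},q_{l+2}).$$
Enumerate all these pairs as $(S_j,U_j)_{j\ge0}$, keeping repetitions that come from different $i$. Then

- each $\lambda\in G$ lies in $S_j$ for infinitely many $j$;
- each $\lambda\notin G$ lies in $U_j$ for only finitely many $j$;
- each $\lambda\notin G_1$ lies in no $U_j$.

Put $\eta_j=2^{-j-2}$. For the test $(S_j,U_j,\eta_j)$, Lemma 2.7 provides a chain of $2N_j$ links from $\mathbb R$ to $\mathbb R$, whose composite transfer map satisfies (2.6) and (2.7). Concatenate these chains in the order of $j$. The $\ell_2$-sum of the resulting blocks embeds isometrically in $E$. Let $C$ and $T$ be given by Lemma 2.6.

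By (2.3) and nonexpansiveness, for $y\in K_n^1$, $l\ge n$ and arbitrary $\lambda_n,\dots,\lambda_l\in(0,1)$,
$$\big\|T_{\lambda_l}^{k_l(\lambda_l)}\cdots T_{\lambda_n}^{k_n(\lambda_n)}y-R_{l,\lambda_l}\cdots R_{n,\lambda_n}y\big\|\le2^{-n-2}.\tag{3.2}$$

**Step 4. $\Lambda(T)=G$.** Recall that norms are nonincreasing along every orbit.

*Case 1: $\lambda\in G$.* By (2.6), we have $R_{l,\lambda}\cdots R_{n,\lambda}y\to0$ as $l\to\infty$, for every $n$ and every $y\in K_n^1$. By (3.2), $\lim_k\|T_\lambda^ky\|\le2^{-n-2}$. Hence, for every $x\in C$ and every $n$,
$$\lim_{k\to\infty}\|T_\lambda^kx\|\le\operatorname{dist}\big(T_\lambda^{k_n(\lambda)}x,K_{n+1}^1\big)+2^{-n-3}.$$
By (2.4), $T_\lambda^kx\to0$. Thus $\lambda\in\Lambda(T)$.

*Case 2: $\lambda\notin G$.* Choose $j_0$ such that $\lambda\notin U_j$ for $j\ge j_0$. Let $y$ be the point $1$ of the line at which the $j_0$th chain starts. Since $\sum\eta_j=\frac12$ and $2\eta_j\le\frac12$, (2.7) shows that all successive transfers of $y$ have norm at least $\frac12$. By (3.2), $\|T_\lambda^ky\|\ge\frac14$ for all $k$. As $F(T)=\{0\}$, this orbit does not converge strongly.

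Finally, $j_0=0$ serves for all $\lambda\notin G_1$. This proves (3.1). □

### 3.2. Variable parameters versus constant parameters

**Theorem 3.2.** *Let $0<\lambda'<\lambda''<1$. In each of the spaces $E$ and $E^*$ of Theorem 3.1, each of the following occurs for some firmly nonexpansive self-map $T$ of a bounded closed convex set $C$, with $F(T)=\{0\}$.*

(i) *For some sequence $\{\beta_n\}\subset\{\lambda',\lambda''\}$, the scheme (1.1) converges strongly from every $x_0\in C$. Yet there is $\bar x\in C$ such that $\|T_\lambda^n\bar x\|\ge\frac14$ for all $n$ and all $\lambda\in(0,1)$.*

(ii) *The scheme (1.2) converges strongly for every $\lambda\in(0,1)$ and every $x_0\in C$. Yet (1.1) fails to converge strongly for some $\{\beta_n\}\subset\{\lambda',\lambda''\}$ and some $x_0\in C$.*

*Proof.* We give the proof for $E$; it is the same for $E^*$.

(i) Apply Theorem 3.1 to $G=\{\lambda'\}$ and to $G=\{\lambda''\}$, with disjoint choices of $G_1$. This gives maps $T',T''$ on sets $C',C''$, and points $\bar x',\bar x''$. Let $T=T'\times T''$ on $C=C'\times C''\subset E\oplus_2E$. The latter space is isometric to $E$. Each $\lambda$ lies outside at least one of the two sets $G_1$. So $\bar x=(\bar x',\bar x'')$ has the required property, by (3.1).

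Let $\{z_i\}$ be dense in $C$. We define $\{\beta_n\}$ in rounds. In round $j$, append so many copies of $\lambda'$ that the current iterates from $z_1,\dots,z_j$ have first components of norm at most $1/j$. Then append so many copies of $\lambda''$ that the same holds for their second components. The norm of a component never increases. Hence (1.1) converges to $0$ from every $z_i$ and, by nonexpansiveness, from every point of $C$.

(ii) Carry out Step 3 of the proof of Theorem 3.1 with $G_i=(0,1)$ for all $i$, and with all the intervals $U_j$ shorter than $\lambda''-\lambda'$. Then $\Lambda(T)=(0,1)$. To all the links $n$ in the $j$th chain, assign one common value $\lambda_n\in\{\lambda',\lambda''\}\setminus U_j$. Let the Mann parameters consist of $k_0(\lambda_0)$ copies of $\lambda_0$, then $k_1(\lambda_1)$ copies of $\lambda_1$, and so on. By (2.7) and (3.2), the orbit of $1\in K_0^1$ stays at distance at least $\frac14$ from the only fixed point. □

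The factor $\omega$ in these theorems cannot be dropped. The proof below combines a comparison estimate with the restarting argument used for almost-orbits in [15].

**Proposition 3.1.** *Let $E$ be 2-uniformly convex and 2-uniformly smooth, and let $T$ be a nonexpansive self-map of a nonempty closed convex set $C\subset E$. Let $\{\alpha_n\},\{\beta_n\}\subset(0,\kappa]$, where $\kappa<1$ and $\sum\alpha_n=\sum\beta_n=\infty$. If (1.1) converges strongly from every point of $C$ with parameters $\{\beta_n\}$, then it does so with parameters $\{\alpha_n\}$. In particular, $\Lambda(T)$ is $\emptyset$ or $(0,1)$.*

*Proof.* By Lemma 2.3, $F(T)\ne\emptyset$. Put $A=I-T$, $c=c_1(1-\kappa)$ and $\ell=\operatorname{Lip}(J)$. Lemma 2.1 gives
$$\|x-y-\beta(Ax-Ay)\|^2\le\|x-y\|^2-c\beta\|Ax-Ay\|^2,\qquad x,y\in C,\ 0<\beta\le\kappa.\tag{3.3}$$
Let $\{x_m\}$ and $\{y_n\}$ be generated with parameters $\{\alpha_m\}$ and $\{\beta_n\}$, respectively, from the same point. Taking $y\in F(T)$ in (3.3), we see that
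$$\Sigma:=\sum_m\alpha_m\|Ax_m\|^2<\infty.$$

Put $s_m=\sum_{i<m}\alpha_i$ and $t_n=\sum_{i<n}\beta_i$. Let $\hat x(t)=x_m$ on $[s_m,s_{m+1})$, and let $x(t)=x_0-\int_0^tA\hat x$, so that $x(s_m)=x_m$. For $t\in[t_n,t_{n+1})$, set
$$\Delta_n=x(t_n)-y_n,\qquad p(t)=\hat x(t)-x(t_n),\qquad g(t)=A\hat x(t)-Ay_n.$$
The function $z\mapsto\|z-\beta_ng\|^2-\|z\|^2$ is $2\ell\beta_n\|g\|$-Lipschitz. By (3.3), its value at $\Delta_n+p$ is at most $-c\beta_n\|g\|^2$. Therefore
$$\|\Delta_n-\beta_ng\|^2-\|\Delta_n\|^2\le\beta_n\big(2\ell\|p\|\|g\|-c\|g\|^2\big)\le\beta_n\frac{\ell^2}c\|p\|^2.$$
The vector $\Delta_{n+1}$ is the mean of $\Delta_n-\beta_ng(t)$ over $[t_n,t_{n+1})$. Moreover, since all steps are shorter than $1$, we have $\|p(t)\|^2\le\int_{(t-1)_+}^t\|A\hat x\|^2$. By Jensen's inequality and Fubini's theorem,
$$\sup_n\|\Delta_n\|^2\le\frac{\ell^2}c\int_0^\infty\|p\|^2\le\frac{\ell^2}c\,\Sigma.$$

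Now $y_n$ converges to a fixed point and $x(t_n)-\hat x(t_n)\to0$. Hence
$$\lim_m\operatorname{dist}(x_m,F(T))^2\le\ell^2\Sigma/c.$$
Apply this estimate to the tail $\{x_m\}_{m\ge k}$, starting $\{y_n\}$ afresh at $x_k$. This replaces $\Sigma$ by its $k$th tail, which tends to $0$. Lemma 2.3 completes the proof. □

**Remark 3.1.** These results relate to earlier work as follows.

(1) Theorem 3.2(i) refutes (P), read as a statement about strong convergence, within the class of spaces considered in [5]. Our maps are also relatively nonexpansive in the sense of [5, Definition 2.2]. Indeed, $F(T)=\{0\}$, $\|Tx\|\le\|x\|$, and $I-T$ is demiclosed by Browder's principle. The convergence theorems of [5] are not contradicted, since their algorithm also contains a Halpern step.

(2) The examples in [3, 7, 8, 9] separate weak from strong convergence for a given iteration. Here all the schemes converge weakly to $0$, by [17], and the parameter decides whether the convergence is always strong. By Proposition 3.1, no example in a Hilbert space can have this property.

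(3) Transfer theorems of the kind given in [6, 15, 16] cannot be extended to constant steps in all uniformly convex and uniformly smooth spaces. By Theorem 3.1, this remains so even for two steps that are arbitrarily small and arbitrarily close to each other.

## 4. Illustration

By Lemma 2.2, the dependence on $\lambda$ described above cannot occur on a bounded closed convex set in finite dimensions. We therefore illustrate Theorem 3.1 by particular sets rather than by computation.

**Example 4.1.** Take $\omega(t)=1+\log(1/t)$. Then $E$ is 2-uniformly convex and $p$-uniformly smooth for every $1<p<2$. Its dual is 2-uniformly smooth and $q$-uniformly convex for every $q>2$. Each of these spaces contains bounded closed convex sets with firmly nonexpansive self-maps $T_1,T_2,T_3$ such that (1.2) converges strongly from every point

- for $T_1$, if and only if $\lambda=\frac12$;
- for $T_2$, if and only if $\lambda\ne\frac12$;
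- for $T_3$, if and only if $\lambda$ is irrational.

On the other hand, $\Lambda(T)$ is never the set of rationals in $(0,1)$, since that set is not a $G_\delta$ set.

## 5. Conclusion

In a suitable uniformly smooth and 2-uniformly convex space, the only restriction on $\Lambda(T)$ is that it be a $G_\delta$ set. In that space, a two-valued sequence of parameters can give strong convergence when no constant does. Among 2-uniformly convex spaces, the bound $\rho_E(t)=O(t^2)$ guarantees (P) for strong convergence of the Mann scheme of a nonexpansive map from every point. No bound $O(t^2\omega(t))$ with $\omega(t)\to\infty$ does so. Our spaces are constructed for the purpose, and we do not know whether such examples exist in $L_p$ or $\ell_p$ for $1<p<\infty$, $p\ne2$.
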